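# Optimal subspace extraction for the pseudospectral abscissa and the stability radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace methods of Kressner and Vandereycken bound the pseudospectral abscissa and the stability radius of a matrix $A$ by means of the rectangular pencil $AV-zV$. We ask whether these are the best bounds that the data $V$ and $AV$ can certify. In general they are not, and we characterize the best bounds by a Hamiltonian matrix of twice the subspace dimension. Our main results compare the two kinds of bounds. First, the pencil bound is exactly optimal whenever its error is below a threshold that depends on the matrix and the perturbation level, but not on the subspace. No simplicity or curvature assumption is needed. Second, we determine its exact worst-case loss for the stability radius in terms of the numerical abscissa of $V^*AV$. For dissipative matrices the loss is at most a factor 2, which is sharp even for normal matrices. Without dissipativity it is unbounded. For the $H_\infty$ norm we show that, under a rank condition, the same data for a space of frequency samples certify nothing beyond the largest sample.

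**Key words.** pseudospectra, stability radius, subspace extraction, rectangular pencil, Riccati equation

**AMS subject classifications.** 65F15, 15A83, 93B35

## 1. Introduction

For $A\in\mathbb C^{n\times n}$ and $\varepsilon>0$, the *$\varepsilon$-pseudospectral abscissa* and the *stability radius* are

$$
\alpha_\varepsilon(A)=\max\{\operatorname{Re}z:\sigma_{\min}(A-zI)\le\varepsilon\},\qquad
\beta(A)=\min_{\operatorname{Re}z\ge0}\sigma_{\min}(A-zI).
$$

Thus $\beta(A)>0$ exactly when $A$ is stable, and in that case the minimum is attained on the imaginary axis.

Kressner and Vandereycken [11] compute these quantities for large matrices by replacing $A-zI$ with $AV-zV$, where the columns of $V$ are an orthonormal basis of a small subspace. This *extraction* gives a lower bound on $\alpha_\varepsilon(A)$ and an upper bound on $\beta(A)$, and both improve as the subspace grows. The approach has since been carried over to general eigenvalue optimization [9], the Crawford number [10], parameter-dependent matrices [2], and matrix polynomials [13]. These works study how fast the bounds converge as the subspace is expanded.

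We fix the subspace and ask a different question: *does the rectangular pencil extract everything that $V$ and $AV$ say about the stability of $A$?* For Hermitian eigenvalue problems, the corresponding question leads to the classical optimality properties of Ritz values and Lehmann intervals [15]. We are not aware of any treatment for the extraction of [11].

The best possible bound is the extremum over all matrices that agree with $A$ on the subspace. After transposition, this is the problem of maximizing the stability radius by state feedback. Hinrichsen, Pritchard, and Townley [8] characterized that maximum by Riccati equations; see also [6]. Our characterization in Theorem 3.2 specializes this theory, and we include a short proof in the form needed here. To our knowledge, what is new is the comparison with the rectangular pencil. Theorem 4.2 shows that the two extractions coincide near the solution. Theorems 4.3 and 4.5 give the sharp inequality

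$$
\beta(AV,V)^2\le\omega^2+\pi^2\left(\int_0^\infty\frac{dq}{q^2+2\omega q+(\beta^\star)^2}\right)^{-2}. \tag{1.1}
$$

Here $\beta(AV,V)$ is the pencil bound, $\beta^\star$ is the best bound, and $V^*(A+A^*)V\preceq2\omega I$. For $\omega=0$, inequality (1.1) reads $\beta(AV,V)\le2\beta^\star$.

The closest results to (1.1) that we know convert resolvent estimates into time-domain estimates by a scalar weight and Plancherel's theorem. This was done for observability of conservative systems by Miller [14], and for semigroup decay by Wei [16] and by Helffer and Sjöstrand [7], who optimize the weight through a scalar Riccati equation. We use the same device, with a weight that depends on an extremal trajectory. Its construction adapts the Prüfer angle comparison of Ashbaugh and Benguria [3], who proved $\lambda_2/\lambda_1\le4$ for one-dimensional Schrödinger operators with nonnegative potential.

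Section 2 recalls the pencil extraction and Section 3 describes the optimal one. The two are compared in Section 4. Section 5 turns to the $H_\infty$ norm, for which [11, Section 6.1] left open how to replace the rectangular pencil.

## 2. The extraction by Kressner and Vandereycken

Let $V\in\mathbb C^{n\times k}$ be an orthonormal basis of a subspace $\mathcal V\neq\{0\}$, and write

$$
AV=VH+R,\qquad H=V^*AV,\qquad V^*R=0 .
$$

Using the pseudospectra of rectangular pencils [17], the quantities extracted in [11] are

$$
\alpha_\varepsilon(AV,V)=\sup\{\operatorname{Re}z:\sigma_{\min}(AV-zV)\le\varepsilon\},\qquad
\beta(AV,V)=\min_{z\in\mathrm i\mathbb R}\sigma_{\min}(AV-zV),
$$

with $\sup\emptyset=-\infty$.

**Definition 2.1.** *A matrix $B\in\mathbb C^{n\times n}$ is a* completion *if $BV=AV$. The* optimal extractions *are*

$$
\alpha^\star_\varepsilon(AV,V)=\inf_{BV=AV}\alpha_\varepsilon(B),\qquad
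\beta^\star(AV,V)=\sup_{BV=AV}\beta(B).
$$

A rule that sees only $V$ and $AV$ cannot distinguish $A$ from another completion. Hence $\alpha_\varepsilon^\star$ is the largest lower bound on $\alpha_\varepsilon(A)$ that such a rule can guarantee, and $\beta^\star$ is the smallest upper bound on $\beta(A)$. Both are monotone in the subspace. Since $\sigma_{\min}(B-zI)\le\sigma_{\min}(AV-zV)$ for every completion,

$$
\alpha_\varepsilon(AV,V)\le\alpha^\star_\varepsilon(AV,V)\le\alpha_\varepsilon(A),\qquad
\beta(A)\le\beta^\star(AV,V)\le\beta(AV,V). \tag{2.1}
$$

Moreover, $\alpha_\varepsilon(B)<x$ is equivalent to $\beta(B-xI)>\varepsilon$, so

$$
\alpha^\star_\varepsilon(AV,V)<x\iff\beta^\star(AV-xV,V)>\varepsilon. \tag{2.2}
$$

It therefore suffices to characterize $\beta^\star$.

## 3. Optimal extraction

### 3.1. Construction of completions

The following lemma is a standard elimination argument from $H_\infty$ control [6]. We allow input and output matrices $E$ and $C$ for use in Section 5, and write $\|G\|_\infty=\sup_{\operatorname{Re}z\ge0}\|G(z)\|$.

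**Lemma 3.1.** *Let $V$ be any basis of $\mathcal V$ and let $\varepsilon\ge0$. Suppose that $W\in\mathbb C^{n\times k}$ is such that $V^*W$ is Hermitian positive definite and*

$$
W^*AV+V^*A^*W+W^*EE^*W+\varepsilon^2V^*C^*CV\prec0. \tag{3.1}
$$

*Then there is a stable completion $B$ with $\varepsilon\,\|C(zI-B)^{-1}E\|_\infty<1$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$ and set $X=W(V^*W)^{-1}W^*+\Pi$. Then $X\succ0$ and $XV=W$. By (3.1), the matrix

$$
S=A^*X+XA+XEE^*X+\varepsilon^2C^*C
$$

is negative definite on $\mathcal V$. Taking a Schur complement shows that $S-2t\Pi\prec0$ for large $t$. The completion $B=A-tX^{-1}\Pi$ then satisfies

$$
B^*X+XB+XEE^*X+\varepsilon^2C^*C\prec0,
$$

so it is stable. If $(zI-B)x=Eu$ with $x\ne0$ and $\operatorname{Re}z\ge0$, this inequality gives

$$
0>-2\operatorname{Re}(u^*E^*Xx)+\|E^*Xx\|^2+\varepsilon^2\|Cx\|^2\ge\varepsilon^2\|Cx\|^2-\|u\|^2 .
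$$

The claim follows because the transfer function vanishes at infinity, so that its supremum is attained. □

### 3.2. Characterization

For $\varepsilon\ge0$, consider the Hamiltonian matrix

$$
\mathcal M_\varepsilon=\begin{bmatrix}H&I\\R^*R-\varepsilon^2I&-H^*\end{bmatrix}.
$$

As in [5], block elimination shows that $\mathrm i\eta\in\mathrm i\mathbb R$ is an eigenvalue if and only if $\varepsilon$ is a singular value of $AV-\mathrm i\eta V$. Thus $\mathcal M_\varepsilon$ has no imaginary eigenvalue exactly when $\varepsilon<\beta(AV,V)$. In that case, let $\mathcal L_\varepsilon$ be its $k$-dimensional invariant subspace belonging to the open right half-plane.

We write vectors in $\mathbb C^{2k}$ as $\xi=(y,p)$. Along a solution of $\xi'=\mathcal M_\varepsilon\xi$, the function $v=Vy$ satisfies $v'-Av=Vp-Ry$, and

$$
(y^*p)'=\|p\|^2+y^*(R^*R-\varepsilon^2I)y=\|v'-Av\|^2-\varepsilon^2\|v\|^2. \tag{3.2}
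$$

Solutions in $\mathcal L_\varepsilon$ decay as $t\to-\infty$. Hence $y^*p$ is real on $\mathcal L_\varepsilon$.

**Theorem 3.2.** *We have*

$$
\beta^\star(AV,V)^2=\inf_v\frac{\int_{-\infty}^0\|v'-Av\|^2\,dt}{\int_{-\infty}^0\|v\|^2\,dt}, \tag{3.3}
$$

*where $v$ ranges over the nonzero $\mathcal V$-valued functions in the Sobolev space $\mathrm H^1(-\infty,0)$. For $\varepsilon\ge0$, the following are equivalent:*

1. *$\beta^\star(AV,V)>\varepsilon$;*
2. *$\mathcal M_\varepsilon$ has no imaginary eigenvalue, and $y^*p>0$ for all nonzero $(y,p)\in\mathcal L_\varepsilon$;*
3. *there is $P\succ0$ with $H^*P+PH+P^2+\varepsilon^2I\prec R^*R$.*

*Proof.* Denote the infimum in (3.3) by $b^2$, with $b\ge0$. We prove $1\Rightarrow(b>\varepsilon)\Rightarrow2\Rightarrow3\Rightarrow1$, which also gives (3.3).

Let $B$ be a completion with $\beta(B)>\varepsilon$. Extend a given $v$ by $e^{tB}v(0)$ for $t>0$. Then $v'-Bv$ equals $v'-Av$ for $t<0$ and vanishes for $t>0$. Plancherel's theorem gives $b\ge\beta(B)>\varepsilon$.

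Next, let $b>\varepsilon$. The functions $v(t)=e^{(x+\mathrm i\eta)t}v_0$ with $x\downarrow0$ show that $b\le\beta(AV,V)$. Hence $\mathcal M_\varepsilon$ has no imaginary eigenvalue. A nonzero solution in $\mathcal L_\varepsilon$ has $y\not\equiv0$, and integrating (3.2) over $(-\infty,0)$ gives $y(0)^*p(0)>0$.

If statement 2 holds, it still holds for some $\tilde\varepsilon>\varepsilon$ by continuity. Let $\begin{bmatrix}Y\\Z\end{bmatrix}$ be a basis of $\mathcal L_{\tilde\varepsilon}$. Then $Y^*Z\succ0$, so $P=ZY^{-1}\succ0$. Invariance of $\mathcal L_{\tilde\varepsilon}$ means that $H^*P+PH+P^2+\tilde\varepsilon^2I=R^*R$, which gives statement 3.

Finally, given $P$ as in statement 3, apply Lemma 3.1 with $E=C=I$ and $W=VP-R$. We have $V^*W=P$, $W^*AV=PH-R^*R$, and $W^*W=P^2+R^*R$, so (3.1) holds. □

The pencil extraction thus amounts to testing (3.3) with exponentials only. Equivalently, it checks only the first half of statement 2. Together with (2.2), Theorem 3.2 yields the following procedure.

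---
**Algorithm 1** Test for the optimal extraction

**Input:** $H$, $R^*R$, a level $\varepsilon>0$, and $x\in\mathbb R$.
**Output:** Whether $\alpha^\star_\varepsilon(AV,V)<x$.

1. Form $\mathcal M_\varepsilon$ with $H-xI$ in place of $H$.
2. If it has an imaginary eigenvalue, return *false*.
3. Compute a basis $\begin{bmatrix}Y\\Z\end{bmatrix}$ of $\mathcal L_\varepsilon$ from an ordered Schur form.
4. Return *true* if $Y^*Z\succ0$, and *false* otherwise.

---

Each test needs one Schur form of order $2k$. Bisection in $x$ gives $\alpha^\star_\varepsilon$, and bisection in $\varepsilon$ with $x=0$ gives $\beta^\star$. Unlike the criss-cross procedure in [11, Section 5.2], this requires no starting point in the right-most component of the rectangular pseudospectrum.

### 3.3. An example

Let $a=\sqrt{3/2}$, and consider the stable matrix and basis

$$
A=\begin{bmatrix}0&-a&0\\a&0&-2\\0&2&-1\end{bmatrix},\qquad V=[e_1,e_2].
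$$

A direct computation gives

$$
\sigma_{\min}\big(AV-(x+\mathrm i\eta)V\big)^2=x^2+\eta^2+\tfrac72-\sqrt{4+6\eta^2}\ge\tfrac43,
$$

with equality at $x=0$, $\eta^2=5/6$. Hence $\beta(AV,V)=2/\sqrt3$.

On the other hand, the singular matrix

$$
P=\frac{\sqrt2}{4}\begin{bmatrix}1&-\sqrt3\\-\sqrt3&3\end{bmatrix}\succeq0
$$

solves $H^*P+PH+P^2+I=R^*R$. For $v=Vy$, it follows that

$$
\int_{-\infty}^0\big(\|v'-Av\|^2-\|v\|^2\big)\,dt=y(0)^*Py(0)+\int_{-\infty}^0\|y'-(H+P)y\|^2\,dt\ge0 .
$$

The real matrix $H+P$ has trace $\sqrt2$ and determinant $3/2$. Thus $y(t)=e^{t(H+P)}y_0$ decays as $t\to-\infty$, and it gives equality when $Py_0=0$. By (3.3), $\beta^\star(AV,V)=1$.

In particular, the $1$-pseudospectrum of the pencil is empty, although every matrix with these two leading columns has $\alpha_1\ge0$.

## 4. Comparison of the two extractions

### 4.1. Local optimality

We first show that the gap closes completely near the solution. The next lemma is a form of the maximality property of Riccati solutions [12] that allows imaginary eigenvalues.

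**Lemma 4.1.** *Let $P\succ0$ satisfy $H^*P+PH+P^2+\varepsilon^2I\preceq R^*R$. Let $\mathcal L$ be an invariant subspace of $\mathcal M_\varepsilon$, with eigenvalues in the closed right half-plane, on which $y^*p$ is real. Then $y^*p>0$ for all nonzero $(y,p)\in\mathcal L$.*

*Proof.* Set $D\xi=p-Py$ and $[\xi,\zeta]=y_\xi^*D\zeta$, where $y_\xi$ is the first component of $\xi$. This sesquilinear form is real on the diagonal of $\mathcal L$, and hence Hermitian on $\mathcal L$. Along solutions in $\mathcal L$, (3.2) and the inequality for $P$ give

$$
\frac{d}{dt}[\xi,\xi]=2\operatorname{Re}[\xi,\mathcal M_\varepsilon\xi]\ge\|D\xi\|^2. \tag{4.1}
$$

Split $\mathcal L=\mathcal L^0\oplus\mathcal L^+$ according to the eigenvalues on and off the imaginary axis. If $\xi\in\mathcal L^0$ satisfies $\mathcal M_\varepsilon\xi=\mathrm i\eta\xi+\zeta$ with $D\zeta=0$, then $\operatorname{Re}[\xi,\mathcal M_\varepsilon\xi]=0$, and (4.1) gives $D\xi=0$. By induction along Jordan chains, $D$ vanishes on $\mathcal L^0$.

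Since the form is Hermitian, $[\xi,\xi]$ depends only on the component of $\xi$ in $\mathcal L^+$. It therefore tends to zero as $t\to-\infty$. Integrating (4.1) yields

$$
y(0)^*p(0)\ge y(0)^*Py(0)+\int_{-\infty}^0\|p-Py\|^2\,dt .
$$

The right-hand side vanishes only if $y(0)=p(0)=0$. □

**Theorem 4.2.** *For every $A\in\mathbb C^{n\times n}$ and $\varepsilon>0$ there is $\delta>0$ such that, for every subspace,*

$$
\alpha^\star_\varepsilon(AV,V)>\alpha_\varepsilon(A)-\delta\quad\Longrightarrow\quad\alpha^\star_\varepsilon(AV,V)=\alpha_\varepsilon(AV,V).
$$

*For every stable $A$ there is $\delta>0$ such that, for every subspace,*

$$
\beta^\star(AV,V)<\beta(A)+\delta\quad\Longrightarrow\quad\beta^\star(AV,V)=\beta(AV,V).
$$

*Proof.* Let $A$ be stable and put $\varepsilon=\beta(A)$. We claim that there is $\delta>0$ such that, for all $V$ and all real $x$ with $|x|<\delta$,

$$
\beta^\star(AV-xV,V)<\varepsilon+\delta\quad\Longrightarrow\quad\beta^\star(AV-xV,V)=\beta(AV-xV,V). \tag{4.2}
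$$

Suppose not. Then there are $x_j\to0$ and $V_j$ such that $b_j=\beta^\star(AV_j-x_jV_j,V_j)$ satisfies

$$
\varepsilon-|x_j|\le b_j<\varepsilon+1/j,\qquad b_j<\beta(AV_j-x_jV_j,V_j).
$$

The corresponding Hamiltonian matrices at the levels $b_j$ have no imaginary eigenvalues. By Theorem 3.2, their right half-plane subspaces contain unit vectors with $y^*p\le0$.

Pass to a subsequence along which $k$ is constant and along which the $V_j$, orthonormal bases of these subspaces, and these unit vectors all converge. For the limit $V$, we obtain an invariant subspace of $\mathcal M_\varepsilon$ with eigenvalues in the closed right half-plane. On it $y^*p$ is real, and it contains a unit vector with $y^*p\le0$. This contradicts Lemma 4.1 once we exhibit a suitable $P$.

Apply Theorem 3.2 to the full space. For each $0\le\tilde\varepsilon<\varepsilon$ it gives $X\succ0$ with $A^*X+XA+X^2+\tilde\varepsilon^2I\prec0$. Testing with a dominant eigenvector of $X$ shows that $\|X\|\le2\|A\|$. Taking a limit point as $\tilde\varepsilon\uparrow\varepsilon$ gives $X\succeq0$ with

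$$
A^*X+XA+X^2+\varepsilon^2I\preceq0.
$$

This $X$ is nonsingular because $\varepsilon>0$. Write $XV=VP+U$ with $P=V^*XV\succ0$. Compressing the last inequality to $\mathcal V$ gives

$$
H^*P+PH+P^2+\varepsilon^2I\preceq R^*R-(R+U)^*(R+U)\preceq R^*R .
$$

This proves (4.2). The case $x=0$ is the second assertion.

For the first assertion, shift $A$ so that $\alpha_\varepsilon(A)=0$. Then $A$ is stable and $\beta(A)=\varepsilon$. If $x=\alpha_\varepsilon^\star(AV,V)\in(-\delta,0]$, then (2.2) gives $\beta^\star(AV-xV,V)\le\varepsilon$. By (4.2), $\beta(AV-xV,V)\le\varepsilon$, so $\alpha_\varepsilon(AV,V)\ge x$. Equality follows from (2.1). □

By (2.1), the hypotheses hold in particular when the pencil bound itself has error less than $\delta$. Neither Assumption 1 nor Assumption 2 of [11] is involved. Any gain from Algorithm 1 is thus confined to subspaces that do not yet resolve the global optimum.

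### 4.2. Worst-case bound

For $\omega\in\mathbb R$ and $b\ge\max\{0,-\omega\}$, define

$$
\ell(b,\omega)=\int_0^\infty\frac{dq}{q^2+2\omega q+b^2},\qquad
\Phi(b,\omega)=\sqrt{\omega^2+\frac{\pi^2}{\ell(b,\omega)^2}} .
$$

The integral is infinite exactly when $b=\max\{0,-\omega\}$, and then $\Phi=|\omega|$. The function $\Phi(\cdot,\omega)$ is continuous and strictly increasing. For $|\omega|<b$ we have

$$
\ell(b,\omega)=\frac{\arccos(\omega/b)}{\sqrt{b^2-\omega^2}},
$$

so that $\Phi(b,0)=2b$.

**Theorem 4.3.** *If $H+H^*\preceq2\omega I$, then $\beta^\star(AV,V)\ge\max\{0,-\omega\}$ and*

$$
\beta(AV,V)\le\Phi\big(\beta^\star(AV,V),\omega\big).
$$

*Proof.* For $v$ as in (3.3),

$$
\operatorname{Re}\int_{-\infty}^0v^*(v'-Av)\,dt\ge\tfrac12\|v(0)\|^2-\omega\int_{-\infty}^0\|v\|^2\,dt .
$$

The Cauchy–Schwarz inequality gives the first assertion.

For the second, we take an extremal trajectory on a finite interval, which is free at its right endpoint. We multiply it by a weight that makes it vanish there, and then apply Plancherel's theorem.

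*Step 1: an extremal trajectory.* For $T>0$, let

$$
b_T^2=\min\Big\{\int_0^T\|v'-Av\|^2\,dt:\ v\in\mathrm H^1((0,T);\mathcal V),\ v(0)=0,\ \int_0^T\|v\|^2\,dt=1\Big\}.
$$

The minimum exists because the embedding of $\mathrm H^1(0,T)$ into $L^2(0,T)$ is compact. If $v=Vy$ is a minimizer and $p=y'-Hy$, the Euler–Lagrange equations are

$$
(y,p)'=\mathcal M_{b_T}(y,p),\qquad y(0)=0,\qquad p(T)=0 .
$$

Thus minimizers are real analytic and cannot vanish on an interval.

Translating a function to the right and extending it by zero shows that $b_T$ is nonincreasing in $T$. It is strictly decreasing, since otherwise such an extension would be a minimizer. Functions of bounded support are dense in $\mathrm H^1(-\infty,0)$, so (3.3) gives $b_T\downarrow\beta^\star(AV,V)$.

Fix $T$ and a minimizer, and put $\gamma=b_T>\max\{0,-\omega\}$. It suffices to prove $\beta(AV,V)\le\Phi(\gamma,\omega)$.

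*Step 2: a scalar Riccati equation.* Put $m=\|y\|^2$ and $f=v'-Av$. By (3.2), for $0<t<T$,

$$
y(t)^*p(t)=\int_0^t(\|f\|^2-\gamma^2m)\ge(b_t^2-\gamma^2)\int_0^tm>0 .
$$

Hence $m>0$ on $(0,T)$. Also $m(T)>0$, since $p(T)=0$ and the solution is nonzero. The function

$$
q=\frac{y^*p}{m}=\frac{v^*f}{m}
$$

is therefore smooth on $(0,T]$, positive on $(0,T)$, and zero at $T$. Since $y(t)=tp(0)+O(t^2)$ with $p(0)\ne0$, we have $q\to\infty$ as $t\downarrow0$.

Define $r$ and $d$ by

$$
\|f\|^2=m(q^2+r),\qquad\operatorname{Re}(y^*Hy)=m(\omega-d).
$$

Then $r\ge0$ by Cauchy–Schwarz and $d\ge0$ by hypothesis. From $y'=Hy+p$ and (3.2),

$$
m'=2m(q+\omega-d),\qquad q'=-(q^2+2\omega q+\gamma^2)+r+2dq. \tag{4.3}
$$

*Step 3: the weight.* Let $\Phi=\Phi(\gamma,\omega)$, and let $g$ be the function from Lemma A.1. Below, $g$ and its derivative $\dot g$ are evaluated at $q(t)$. Set

$$
\psi(t)=\exp\int_0^t(g-q),\qquad w=\psi v,\qquad G=g\,\|w\|^2 .
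$$

By Lemma A.1(b) and (c), $\psi$ is well defined on $[0,T)$ and $0<\psi\le1$. Since $w'-Aw=\psi\,((g-q)v+f)$,

$$
\|w'-Aw\|^2=\|w\|^2\big((g-q)^2+2(g-q)q+q^2+r\big)=\|w\|^2(g^2+r).
$$

Using (4.3) and Lemma A.1(a), we compute

$$
\begin{aligned}
\frac{G'}{\|w\|^2}&=\dot g\,q'+2g(g+\omega-d)\\
&=g^2-\Phi^2+\dot g\,r+2d\,(q\dot g-g)\ \ge\ g^2+r-\Phi^2 .
\end{aligned}
$$

The last step uses $\dot g\ge1$ and $g\le q$. Thus

$$
\|w'-Aw\|^2-\Phi^2\|w\|^2\le G'\quad\text{on }(0,T). \tag{4.4}
$$

*Step 4: the endpoints.* As $t\downarrow0$, we have $w\to0$ and $G=\psi^2\big(y^*p+(g-q)m\big)\to0$.

Near $T$, smoothness gives $0<q(t)\le c\,(T-t)$ for some $c>0$. Since $qg(q)\to-\gamma^2$ as $q\downarrow0$, we have $G\le0$ near $T$ and $\int^T(g-q)=-\infty$. Hence $w(t)\to0$ as $t\uparrow T$.

Integrating (4.4) now yields

$$
\int_0^T\|w'-Aw\|^2\,dt\le\Phi^2\int_0^T\|w\|^2\,dt<\infty .
$$

Extended by zero, $w$ is thus a nonzero $\mathcal V$-valued function in $\mathrm H^1(\mathbb R)$. By Plancherel's theorem, the left-hand side is at least $\beta(AV,V)^2\int_0^T\|w\|^2\,dt$. Hence $\beta(AV,V)\le\Phi(b_T,\omega)$, and we let $T\to\infty$. □

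**Corollary 4.4.** *If $A$ is dissipative, that is, $A+A^*\preceq0$, then for every subspace*

$$
\beta^\star(AV,V)\le\beta(AV,V)\le2\,\beta^\star(AV,V).
$$

*For arbitrary $A$, if $H+H^*\preceq2\omega I$, then $\alpha_\varepsilon^\star(AV,V)\le\max\{\omega,\alpha_{2\varepsilon}(AV,V)\}$.*

*Proof.* The first statement is Theorem 4.3 with $\omega=0$, combined with (2.1). If $x$ exceeds the maximum in the second statement, then $H-xI$ is dissipative and $\beta(AV-xV,V)>2\varepsilon$. Theorem 4.3 gives $\beta^\star(AV-xV,V)>\varepsilon$, and (2.2) applies. □

### 4.3. Sharpness

The bound of Theorem 4.3 is approached by Galerkin spaces for a transport operator.

**Theorem 4.5.** *Let $\omega\in\mathbb R$ and $b>\max\{0,-\omega\}$. There are stable matrices $A_k$ and orthonormal bases $V_k$ with $V_k^*(A_k+A_k^*)V_k=2\omega I$ such that*

$$
\beta^\star(A_kV_k,V_k)\to b,\qquad\beta(A_kV_k,V_k)\to\Phi(b,\omega)\qquad(k\to\infty).
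$$

*If $\omega<0$, the matrices $A_k$ can be chosen normal.*

*Proof.* Let $L=\ell(b,\omega)$, and consider $\mathcal A=\omega-\partial_s$ on $\mathrm H_0^1(0,L)\subset L^2(0,L)$. Let $\mathcal V_k$ be spanned by $\sin(j\pi s/L)$ for $1\le j\le k$.

Choose an orthonormal basis of $\mathcal V_k+\mathcal A\mathcal V_k$ that begins with a basis of $\mathcal V_k$. In this basis, $\mathcal A|_{\mathcal V_k}$ is represented by the first block column of

$$
\omega I+\begin{bmatrix}K&-R_0^*\\R_0&0\end{bmatrix},\qquad K^*=-K. \tag{4.5}
$$

Let $V_k$ consist of the first $k$ coordinate vectors. For $v\in\mathcal V_k$ and $z=x+\mathrm i\eta$, Poincaré's inequality applied to $e^{\mathrm i\eta s}v$ gives

$$
\|(\mathcal A-z)v\|^2=(\omega-x)^2\|v\|^2+\|\partial_sv+\mathrm i\eta v\|^2\ge\Big((\omega-x)^2+\frac{\pi^2}{L^2}\Big)\|v\|^2. \tag{4.6}
$$

If $\omega<0$, let $A_k$ be the matrix (4.5), which is stable and normal. If $\omega\ge0$, note that by (4.6) no eigenvector of (4.5) lies in $\mathcal V_k$. The Hautus test and the pole placement theorem then provide a stable completion $A_k$.

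Write $b_k^\star=\beta^\star(A_kV_k,V_k)$. By (4.6) and Theorem 4.3,

$$
\Phi(b,\omega)\le\beta(A_kV_k,V_k)\le\Phi(b_k^\star,\omega).
$$

Hence $b_k^\star\ge b$, and it remains to prove $\limsup b_k^\star\le b$.

Let $u''=(\omega^2-b^2)u$ with $u(0)=0$ and $u'(0)=1$. Lemma A.1(d) gives $u'(L)=\omega u(L)$. Since $\big(u(u'-\omega u)\big)'=(u'-\omega u)^2-b^2u^2$, it follows that

$$
\int_0^L(u'-\omega u)^2\,ds=b^2\int_0^Lu^2\,ds. \tag{4.7}
$$

Take a smooth real function $\chi$ supported in $(L-h,L)$ with $\int\chi^2=1$, and set $v(t,s)=u(s)\chi(s-t)$ for $t\le0$. Then $v(t,\cdot)\in\mathrm H^1_0(0,L)$, this function vanishes for $t\le-L$, and

$$
\partial_tv-\mathcal Av=(u'-\omega u)(s)\,\chi(s-t).
$$

With $\rho(s)=\int_s^\infty\chi^2$, the quotient in (3.3) for $v$ and $\mathcal A$ equals

$$
\frac{\int_0^L\rho\,(u'-\omega u)^2\,ds}{\int_0^L\rho\,u^2\,ds}.
$$

By (4.7), it tends to $b^2$ as $h\downarrow0$.

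Truncation of the sine series is a contraction in both $L^2(0,L)$ and $\mathrm H_0^1(0,L)$, and it converges strongly to the identity in both. For fixed $h$, dominated convergence shows that the quotients of the truncations of $v$ converge to the quotient of $v$. These truncations are admissible in (3.3) for $\mathcal V_k$. Letting first $k\to\infty$ and then $h\downarrow0$ completes the proof. □

**Remark 4.6.** Taking $b=1$ and $\omega\uparrow0$ shows that the constant 2 cannot be lowered, even for stable normal matrices. For stable Hermitian $A$, however, the pencil bound is always optimal. Indeed, the numerator in (3.3) then equals

$$
\int_{-\infty}^0(\|v'\|^2+\|Av\|^2)\,dt-v(0)^*Av(0),
$$

so $\beta^\star(AV,V)\ge\sigma_{\min}(AV)\ge\beta(AV,V)$.

**Remark 4.7.** Without dissipativity no constant suffices, since $\Phi(b,1)\ge1$ for every $b>0$. Minimizing $\sigma_{\min}(AV-zV)$ over the whole right half-plane does not repair this. By (4.6), that minimum is at least $\pi/\ell(b,1)$ in the examples above, and $b\,\ell(b,1)\to0$ as $b\downarrow0$.

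## 5. Extension to the $H_\infty$ norm

For a stable matrix $A$ and fixed matrices $E$ and $C$, the best lower bound on $\|C(zI-A)^{-1}E\|_\infty$ that $V$ and $AV$ certify is

$$
\gamma^\star=\inf\{\|C(zI-B)^{-1}E\|_\infty:\ B\text{ stable},\ BV=AV\}.
$$

The next result explains the difficulty noted in [11, Section 6.1]. Its second part is a state-space form of boundary Nevanlinna–Pick interpolation [4]. The basis $V$ need not be orthonormal here.

**Theorem 5.1.** *Let $A$ be stable.*

1. *If $[V,AV,E]$ has full column rank, then $\gamma^\star=0$.*
2. *Let $V$ have the columns $v_j=(\mathrm i\eta_jI-A)^{-1}Eu_j$, with distinct real $\eta_j$ and unit vectors $u_j$. If $[V,E]$ has full column rank, then $\gamma^\star=\max_j\|Cv_j\|$.*

*Proof.* In the first case, the rank condition lets us choose $W$ with $V^*W=I$, $(AV)^*W=-tI$, and $E^*W=0$. For any $\varepsilon>0$, condition (3.1) holds when $t$ is large. Lemma 3.1 gives $\gamma^\star<1/\varepsilon$.

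In the second case, every stable completion satisfies $(\mathrm i\eta_jI-B)v_j=Eu_j$. Hence $\gamma^\star\ge\max_j\|Cv_j\|$.

Conversely, let $\varepsilon>0$ satisfy $\varepsilon\max_j\|Cv_j\|<1$. With $D=\operatorname{diag}(\mathrm i\eta_j)$ and $U=[u_1,\dots,u_k]$, we have $AV=VD-EU$. The Hermitian matrix $N=U^*U-\varepsilon^2V^*C^*CV$ has a positive diagonal. Define a Hermitian matrix $P$ by

$$
P_{jl}=\frac{N_{jl}}{\mathrm i(\eta_l-\eta_j)}\qquad(j\ne l),
$$

with diagonal entries large enough that $P\succ0$. By the rank condition, there is $W$ with $V^*W=P$ and $E^*W=U$. The left-hand side of (3.1) becomes

$$
PD+D^*P-N=-\operatorname{diag}(N_{11},\dots,N_{kk})\prec0 .
$$

Lemma 3.1 gives $\gamma^\star<1/\varepsilon$. □

If the rank condition in the first part holds for one $V$, it holds for almost all $V$ of that size. Such subspaces come arbitrarily close to containing any given vector, so no certified extraction from these data can obey an error bound like [11, Lemma 6.1]. By the second part, a space of frequency samples certifies only the largest sampled gain. Methods that use further data or forgo guaranteed bounds, such as the two-sided method of [1], are not affected.

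## 6. Conclusions

The rectangular pencil makes full use of $V$ and $AV$ once its error is small enough. Away from the solution, its loss for the stability radius is bounded by $\Phi$, and this bound is sharp. A definiteness test on one invariant subspace recovers what is lost.

Some limits of these results should be noted. Optimality refers to the data $V$ and $AV$ alone. The threshold in Theorem 4.2 comes from compactness and is not explicit. We have not shown that the extremal subspaces of Theorem 4.5 arise in the iterations of [11], and we have not tested Algorithm 1 numerically.

## Appendix A. A comparison function

**Lemma A.1.** *Let $\gamma>\max\{0,-\omega\}$, $\ell=\ell(\gamma,\omega)$, and $\Phi=\Phi(\gamma,\omega)$. There is a smooth function $g:(0,\infty)\to\mathbb R$, with derivative $\dot g$, such that*

- *(a) $(q^2+2\omega q+\gamma^2)\,\dot g=g^2+2\omega g+\Phi^2$;*
- *(b) $g(q)\le q$ and $\dot g(q)\ge1$;*
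- *(c) $g(q)-q\to0$ as $q\to\infty$, and $qg(q)\to-\gamma^2$ as $q\downarrow0$.*

*Moreover,*

- *(d) the solution of $u''=(\omega^2-\gamma^2)u$, $u(0)=0$, $u'(0)=1$ satisfies $u'(\ell)=\omega u(\ell)$.*

For $\omega=0$, the function is simply $g(q)=q-\gamma^2/q$.

*Proof.* Put $\lambda_1=\gamma^2-\omega^2$ and $\lambda_2=\pi^2/\ell^2$. Then $\lambda_1<\lambda_2$. This is clear if $\lambda_1\le0$, and otherwise it follows from

$$
\ell<\int_{\mathbb R}\frac{dq}{(q+\omega)^2+\lambda_1}=\frac{\pi}{\sqrt{\lambda_1}}.
$$

For $\lambda\le\lambda_2$ and $0<s<\ell$, define

$$
u_\lambda(s)=\frac{\sin(\sqrt\lambda\,s)}{\sqrt\lambda}=s\prod_{j\ge1}\Big(1-\frac{\lambda s^2}{j^2\pi^2}\Big),\qquad
c_\lambda(s)=\frac{u_\lambda'(s)}{u_\lambda(s)}=\frac1s-\sum_{j\ge1}\frac{2\lambda s}{j^2\pi^2-\lambda s^2}.
$$

These expansions show that $u_\lambda>0$ and that both $u_\lambda$ and $c_\lambda$ decrease with $\lambda$. Also,

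$$
c_\lambda'=-(c_\lambda^2+\lambda)=-u_\lambda^{-2}.
$$

The function $q(s)=c_{\lambda_1}(s)-\omega$ is smooth on $(0,\ell]$, decreases strictly from $+\infty$, and satisfies $q'=-(q^2+2\omega q+\gamma^2)$. Separation of variables and the definition of $\ell$ give $q(\ell)=0$, which is (d).

Now define $g$ by $g(q(s))=c_{\lambda_2}(s)-\omega$ for $0<s<\ell$. Then

$$
\dot g=\frac{c_{\lambda_2}^2+\lambda_2}{c_{\lambda_1}^2+\lambda_1}=\frac{u_{\lambda_1}^2}{u_{\lambda_2}^2}.
$$

The first expression gives (a). The second, together with monotonicity in $\lambda$, gives (b).

Finally, $c_\lambda(s)=1/s+O(s)$ as $s\downarrow0$. As $s\uparrow\ell$, we have $q(s)\sim\gamma^2(\ell-s)$ and $c_{\lambda_2}(s)\sim-1/(\ell-s)$. This proves (c). □
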